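# The Data Rate of Online Optimal Power Flow on Radial Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—An online optimal power flow (OPF) algorithm must keep learning about loads that keep changing. We determine, up to universal constants, how many bits per step this takes in the worst case on a given single-phase radial network under the exact AC equations. Suppose the loads move by at most $\gamma$ per step in total. Let $\zeta$ be the largest sum of line impedance magnitudes on a path from the substation. Let $M$ be the expected maximum of the Gaussian field that gains an independent increment of variance $|z|$ across each line of impedance $z$. For a known network that satisfies a standard loading condition, and any margin $\epsilon\ge90\gamma\zeta$, we give a variable-length code of average rate $O(M^2\gamma/\epsilon)$. Whenever OPF with voltage limits tightened by $\epsilon$ is feasible, a controller that solves OPF for the decoded loads respects the true limits and matches the global optimum of the tightened problem up to $O(\epsilon)$. Conversely, every radial network carries an instance on which, for small $\epsilon$, every deterministic scheme with this guarantee needs rate $\Omega(M^2\gamma/\epsilon)$, and no scheme exists if $\epsilon<\gamma\zeta/12$. In particular, on a feeder without laterals, a constant average number of bits per step attains the best possible order of margin for any number of buses.**

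***Index Terms*—Data-rate theorem, Gaussian free field, online optimization, optimal power flow (OPF), radial network.**

## I. Introduction

Online algorithms for optimal power flow (OPF) run in closed loop with the grid, so that they can follow loads and renewable generation as these change. Gan and Low [8] proposed such an algorithm for radial networks. They analyzed it for fixed loads, and they singled out the reduction of measurement and communication as a key obstacle to real-time use on large networks. In this paper we ask how far that reduction can go: *how many bits about the network must reach the controls in each step if operation is to remain safe and nearly optimal?*

Later work proved tracking bounds for online OPF [4], [17]; see [10] for a survey. These bounds use real-valued measurements in every step and depend on the speed of the optimizer, which is not known in advance. On the communication side, [2] shows that a large class of purely local controllers can fail to regulate voltage. For a linearized model with fixed loads, [11] shows that a few bits per line and iteration suffice, a total that grows with the number of lines. Rate-distortion ideas are used in [6] to assess how well local data predict optimal set points. The data-rate theorems of control [14], [18] are governed by unstable modes, and the power flow map has no dynamics. We know of no earlier matching bounds on the data rate of OPF.

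We show that the answer is set by one number attached to the network. Give each line an independent centered Gaussian variable whose variance is the magnitude of its impedance. Add these variables along the path from the substation to each bus, and let $M$ be the expected value of the largest sum. Let the loads move by $\gamma$ per step in total, and let the operator give up a voltage margin $\epsilon$. Under the conditions stated below, the worst-case rate is

$$\Theta\!\left(\frac{M^2\gamma}{\epsilon}\right)\quad\text{bits per step.}\tag{1}$$

The implied constants are the same for all radial networks. If the network has $L$ leaves and its longest path has total impedance $\zeta$, then $M^2$ lies between constant multiples of $\zeta$ and $\zeta\ln(2L)$. The number of buses plays no further role.

**Summary and contributions.** Section II formulates the problem under the exact AC equations, for a known network and a loading condition that allows voltage deviations of 25%.

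Section III shows that, for every control at once, the AC voltages and losses are controlled by four linear functions of the loads, with constants independent of the network.

Section IV gives a variable-length code that attains (1) on average whenever $\epsilon\ge90\gamma\zeta$. The benchmark is the global optimum of OPF with limits tightened by $\epsilon$. We assume no convexity, no constraint qualification and no regularity of the optimal trajectory. The result counts bits and not arithmetic: the controller solves an OPF problem after each transmission.

Section V proves the converse. Every radial network carries an instance with box constraints and a linear cost on which, for small $\epsilon$, no deterministic scheme beats (1), whatever it measures. On that instance no rate suffices if $\epsilon<\gamma\zeta/12$.

Section VI treats lightly loaded networks with a uniform R/X ratio and a linear substation cost. There each bus can decide from its own voltage phasor when to report, and the whole network needs only as many reports as a single line, up to a constant. Section VII gives examples and Section VIII concludes. The proofs are in the appendices.

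## II. Problem Formulation

### A. Model

The network is a tree on the buses $N^+:=\{0\}\cup N$, where $N:=\{1,\dots,n\}$. Its root 0 is the substation, with voltage $V_0=1$. Bus $j\in N$ is joined to its parent $j^-$ by a line of impedance $z_j$, whose real and imaginary parts are positive. Let $\mathbb P_j\subseteq N$ be the set of buses on the path from the root to $j$, including $j$. Let $\mathbb T_j$ consist of $j$ and its descendants, and put $\mathbb T_0:=N$. Define

$$Z_{ik}:=\sum_{j\in\mathbb P_i\cap\mathbb P_k}z_j,\qquad G_{ik}:=\sum_{j\in\mathbb P_i\cap\mathbb P_k}|z_j|,\qquad \zeta:=\max_kG_{kk},$$

and write $Z=R+\mathbf iX$. The real matrices $R$, $X$ and $G$ are positive definite.

The injection is $s=x+d\in\mathbb C^n$. The control $x$ lies in a compact set $\mathcal X$, which may be discrete. The uncontrolled injection $d$, which we call the load, lies in a compact set $\mathcal D$. With componentwise division, the power flow equations and the real power drawn at the substation are

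$$V=\mathbf 1+Z\,\overline{(s/V)},\qquad p_0=-\operatorname{Re}\sum_{j\in N}s_j/V_j.\tag{2}$$

This is the phasor form of the DistFlow equations [1]. Let $\sigma_j$ be the largest value of $|x_j+d_j|$, let $\sigma(\mathbb T):=\sum_{j\in\mathbb T}\sigma_j$, and let $\sigma:=\sigma(N)$. We assume throughout:

**A1:** $\sum_jG_{kj}\sigma_j\le\beta$ for all $k\in N$, where $\beta=3/16$.

Conditions of this type are standard [3], [20]. Put $v:=(1+\sqrt{1-4\beta})/2$. The right-hand side of the first equation in (2) maps the set $\|V-\mathbf 1\|_\infty\le1-v=\beta/v$ into itself, with Lipschitz constant $\beta/v^2<1$. We take its fixed point $V(s)$ as the state of the network. For $\beta=3/16$ we have $v=3/4$.

### B. Time-Varying OPF

The cost is $C(x,d):=f(x)+f_0(p_0(x+d))$, where $f$ is continuous and $f_0$ is $\kappa$-Lipschitz on the range of $p_0$. This includes the quadratic costs of [8]. For a margin $\epsilon\ge0$ define

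$$\begin{aligned}\textbf{OPF}(d,\epsilon):\quad&\min_{x\in\mathcal X}\ C(x,d)\\ &\text{s.t.}\quad V_j^{\min}+\epsilon\le|V_j(x+d)|\le V_j^{\max}-\epsilon,\quad j\in N.\end{aligned}$$

Let $J_\epsilon(d)$ be its globally optimal value.

Write $\|d\|_1:=\sum_j(|\operatorname{Re}d_j|+|\operatorname{Im}d_j|)$. A load sequence in $\mathcal D$ is *admissible* if it starts at a given $d(0)$ and

$$\|d(t)-d(t-1)\|_1\le\gamma,\qquad t\ge1.$$

An *instance* consists of $\mathcal X$, $\mathcal D$, the cost, the voltage limits and $d(0)$.

### C. Online Schemes

A *scheme* consists of a deterministic encoder and a deterministic controller. Both know the network, the instance, $\gamma$ and $\epsilon$.

At time $t$ the encoder may observe everything that has happened, including $d(t)$. It sends a binary string from a prefix-free set that is determined by the earlier messages. This set may consist of the empty string alone, so scheduled silence is free. The controller computes $x(t+1)$ from the messages sent up to time $t$. Thus all information that influences the controls is counted, including any local measurement that a device uses.

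Let $B(T)$ be the largest number of bits sent in the first $T$ steps over all admissible sequences. The *rate* of the scheme is $\limsup_{T\to\infty} B(T)/T$.

*Definition 1:* A scheme is *$\epsilon$-accurate* if, for every admissible sequence and every $t\ge1$ at which OPF$(d(t),\epsilon)$ is feasible,

$$V_j^{\min}\le|V_j(x(t)+d(t))|\le V_j^{\max},\qquad j\in N,\tag{3a}$$

$$C(x(t),d(t))\le J_\epsilon(d(t))+\kappa\,(4\sigma+1/\zeta)\,\epsilon.\tag{3b}$$

## III. Solution Strategy

The controller will make no attempt to learn the individual loads. It will maintain a substitute load on which the network behaves almost as it does on the true one. We first define the constant that governs the price of maintaining it.

### A. A Gaussian Field on the Network

We extend every real vector indexed by $N$ with a zero coordinate at the root. For a positive semidefinite $n\times n$ matrix $K$ let

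$$m(K):=\mathbb E\max_{j\in N^+}g_j,\qquad g\sim\mathcal N(0,K),$$

and put $M:=m(G)$. For $K=G$ the increments $g_j-g_{j^-}$ are independent with variance $|z_j|$. Hence $g$ is the Gaussian free field of the tree, and one forward sweep draws a sample of it. Up to scale, it is the thermal noise voltage that the network would show if each line were a resistor of value $|z_j|$.

*Lemma 1 (Size of $M$):* If the tree has $L$ leaves, then

$$\frac{\zeta}{2\pi}\le M^2\le2\zeta\ln(2L),\qquad \max\{m(R),m(X)\}\le M\le m(R)+m(X).$$

The lemma is proved in Appendix A.

### B. Reduction to Linear Profiles

For $\Delta\in\mathbb C^n$ define

$$\|\Delta\|_Z:=\max\{\|Z\Delta\|_\infty,\ \|Z\overline\Delta\|_\infty\}.$$

Large load errors of opposite signs at nearby buses almost cancel in this norm. The next result, proved in Append B, says that they also almost cancel in the nonlinear equations, whichever control is applied.

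*Theorem 2 (AC stability):* Suppose A1 holds. Let $x\in\mathcal X$, $d,d'\in\mathcal D$ and $\Delta:=d-d'$. Then

$$\|V(x+d)-V(x+d')-Z\overline\Delta\|_\infty\le4\|\Delta\|_Z,\tag{4a}$$

$$\Big|p_0(x+d)-p_0(x+d')+\operatorname{Re}\sum_j\Delta_j\Big|\le17\sigma\|\Delta\|_Z.\tag{4b}$$

If A1 holds with $\beta=1/30$, the constant 4 in (4a) can be replaced by $1/5$.

It therefore suffices to track, in the maximum norm, the five *profiles* $Ka$ given by

$$(K,a)\in\big\{(R,\operatorname{Re}d),\ (R,\operatorname{Im}d),\ (X,\operatorname{Re}d),\ (X,\operatorname{Im}d),\ (\zeta\mathbf 1\mathbf 1^T,\operatorname{Re}d)\big\}.\tag{5}$$

The last one records the total load. By Lemma 1, each of these matrices satisfies $K_{jj}\le\zeta$ and $m(K)\le M$.

## IV. Coding Algorithm

### A. Tracking One Profile

Fix a positive semidefinite $K$ with $K_{jj}\le\zeta$ and $m(K)\le M$. Let $e_1,\dots,e_n$ be the standard basis, let $e_0:=0$, and put

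$$\rho(i,j)^2:=(e_i-e_j)^TK(e_i-e_j).$$

We use Talagrand's majorizing measure theorem [16, Ch. 2] in the following form. There is a universal constant $C_0$, and there are nonempty sets $Q_k\subseteq N^+$ with $|Q_0|=1$ and $|Q_k|\le2^{2^k}$, such that

$$\sum_{k\ge0}2^{k/2}\rho(j,Q_k)\le C_0\,m(K),\qquad j\in N^+.\tag{6}$$

We may take $Q_k=N^+$ for all $k\ge k_*$, where $k_*$ is the least positive integer with $2^{2^{k_*}}>n$.

The encoder and the controller hold a common estimate $\hat a$ of $a$. The encoder corrects it in the manner of matching pursuit [12]. It sends a correction only if the energy of the error falls by an amount proportional to the number of bits spent.

**Algorithm 1.** Update a profile

**Input:** true vector $a$, common estimate $\hat a$, tolerance $\delta$. Put $\lambda:=\delta/(5C_0M)$.

1. Compute $u\leftarrow K(a-\hat a)$.
2. Look for $1\le k\le k_*$, $i\in Q_k$ and $j\in Q_{k-1}$ such that $|u_i-u_j|>\lambda2^{k/2}\rho(i,j)$. If there are none, send the bit 0 and stop.
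3. Send $k$ ones and a zero, the index of $i$ in $2^k$ bits, the index of $j$ in $2^{k-1}$ bits, and the sign of $u_i-u_j$.
4. At both ends set
$$\hat a\leftarrow\hat a+\operatorname{sign}(u_i-u_j)\,\lambda2^{k/2}\,\frac{e_i-e_j}{\rho(i,j)},$$
and go to 1.

*Theorem 3 (Profile coding):* Let $\|a(t)-a(t-1)\|_1\le\delta/\zeta$ for $t\ge1$. Start from $\hat a=a(0)$ and call Algorithm 1 on $a(1),a(2),\dots$ in turn. Then every call terminates with $\|K(a(t)-\hat a)\|_\infty\le\delta$. The first $T$ calls send at most

$$T+225\,C_0^2\,\frac{M^2}{\delta}\sum_{t=1}^T\|a(t)-a(t-1)\|_1\quad\text{bits}.$$

The proof is in Appendix C. It rests on two facts that sustain each other. If no correction pays for its bits, then by (6) the error is at most of order $\lambda M$ at every bus. If the error is small at every bus, then a change of the loads can add only a little energy.

### B. Closing the Loop

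Put $\delta:=\epsilon/90$ and $\tau:=\lfloor\delta/(\gamma\zeta)\rfloor$. Every $\tau$ steps the scheme does the following.

1) The encoder runs Algorithm 1 for each pair in (5).
2) The controller picks $\tilde d\in\mathcal D$ whose five profiles are all within $\delta$ of their estimates. The true load is one such point.
3) The controller applies an optimal solution of OPF$(\tilde d,\epsilon/2)$ during the next $\tau$ steps. If that problem is infeasible, it applies any point of $\mathcal X$.

At time 0 nothing is sent and $\tilde d=d(0)$.

*Theorem 4 (Achievability):* Suppose A1 holds and $\epsilon\ge90\gamma\zeta$. Then this scheme is $\epsilon$-accurate, and there is a universal constant $C_1$ such that

$$B(T)\le C_1\,\frac{M^2\gamma}{\epsilon}\,T\qquad\text{for every }T.$$

The theorem is proved in Appendix D. We make two remarks. First, the safety guarantee (3a) uses only the feasibility of the point chosen in step 3. It therefore holds with any solver that returns a feasible point. Second, the bound is on the cumulative number of bits, and a single message may be much longer than the average.

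## V. Optimality Analysis

We now show that both the rate and the condition on $\epsilon$ in Theorem 4 are optimal up to universal constants, on every radial network.

### A. Growth of Uncertainty

Let $K$ be positive definite with $K_{jj}\le\zeta$, and write $m:=m(K)$. For $j\in N$ let $\mu_j$ be the probability that $g\sim\mathcal N(0,K)$ attains its maximum over $N^+$ at $j$. Then $\mu_j>0$ and $\sum_j\mu_j\le1$.

Fix $h>0$. We call a finite nonempty set $S\subset\mathbb R^n$ *confined* if there is a vector $c$ such that

$$u\le c\quad\text{and}\quad\mu^T(c-u)\le h\qquad\text{for all }u\in S.\tag{7}$$

In the application, $S$ is the set of profiles that are consistent with the messages received. The first inequality comes from safety and the second from near-optimality.

Let $\varphi$ be the density of $\mathcal N(0,\lambda^2K)$, where now $\lambda:=2h/m$. We measure the size of $S$ by

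$$W(S):=\int_{\mathbb R^n}\max_{u\in S}\varphi(y-u)\,dy.$$

This is Shtarkov's integral from universal coding [15]. After a linear change of variables it is the Wills functional of convex geometry [13], [19]. It equals 1 on a single point, is invariant under translation, is monotone, and is subadditive under unions.

*Lemma 5 (Growth):* Let $0<\gamma'\le h/\zeta$ and $D:=\{\gamma'Ke_j:j\in N^+\}$. Every confined set $S$ satisfies

$$W(S+D)\ge\exp\!\Big(\frac{m^2\gamma'}{8h}\Big)\,W(S)\qquad\text{and}\qquad W(S)\le W_*,$$

where the constant $W_*\ge2$ depends only on $K$.

The lemma is proved in Appendix E. One step of the loads multiplies the size of a confined set by a fixed factor, whatever the shape of the set. The messages must remove that factor again.

### B. Lower Bound on the Rate

*Theorem 6 (Converse):* Every radial network carries an instance that satisfies A1 and has boxes $\mathcal X$ and $\mathcal D$, a linear cost of real power, and voltage limits $0.9$ and $1$, with the following property. There is an $\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$ and all $\gamma>0$:

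1) If $\epsilon<\gamma\zeta/12$, no scheme is $\epsilon$-accurate.
2) Every $\epsilon$-accurate scheme has rate at least $\dfrac{M^2\gamma}{1100\,\epsilon}$.

The proof is in Appendix F. In this instance the substation is held at the top of the voltage band. The instance and $\epsilon_0$ depend on the network, but not on $\gamma$ or on the scheme.

Theorems 4 and 6 together establish (1). Equivalently, fix an average budget of $B$ bits per step and let $\gamma$ be small. Then the smallest margin that can be guaranteed for all instances satisfying A1 on a given network is

$$\epsilon=\Theta\!\left(\gamma\Big(\zeta+\frac{M^2}{B}\Big)\right).\tag{8}$$

The first term is the price of one step of delay and the second is the price of limited communication.

## VI. Refinement: Local Measurements

The encoder of Section IV sees all the loads. When the lines have a common R/X ratio, the network itself forms the profile that has to be monitored, in the spirit of [8].

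Suppose $Z=e^{\mathbf i\phi}G$, so that $\|\Delta\|_Z=\|G\Delta\|_\infty$. Each bus measures only its own voltage phasor, referred to the substation. It knows the model and hears all reports, so it can reproduce the controller's computation. Several reports may be sent one after another within a step.

Put $A:=\epsilon/18$ and start from $\hat d=d(0)$. At each step $t\ge1$:

1) The controller picks $\tilde d\in\mathcal D$ with $\|\tilde d-\hat d\|_Z\le A$. It applies an optimal solution $x(t)$ of OPF$(\tilde d,\epsilon/2)$, or any point of $\mathcal X$ if that problem is infeasible.
2) Bus $k$ subtracts a predicted value from its measurement and obtains the $k$th entry of
$$\xi:=V(x(t)+d(t))-V(x(t)+\tilde d)-Z\,\overline{(\hat d-\tilde d)}.$$
3) While some bus has $|\xi_k|>0.58A$, any one such bus reports its index $k$ and the eighth root of unity $\omega$ nearest to $\xi_k/|\xi_k|$. Everyone adds $\overline{\omega A/(10Z_{kk})}$ to $\hat d_k$ and updates $\xi$, keeping $\tilde d$ and $x(t)$ fixed.

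*Theorem 7 (Local reports):* Suppose $Z=e^{\mathbf i\phi}G$, $f_0$ is linear, A1 holds with $\beta=1/30$, and $\epsilon\ge180\gamma\zeta$. Then this protocol is $\epsilon$-accurate. The number of reports in the first $T$ steps is at most

$$3780\,\frac{\zeta}{\epsilon}\sum_{t=1}^T\|d(t)-d(t-1)\|_1.$$

The theorem is proved in Appendix G. The bound depends on the network only through $\zeta$, so it is the same as for a single line of that impedance. Each report has $\lceil\log_2n\rceil+3$ bits.

## VII. Examples

By (8), the best order of margin, $\epsilon=\Theta(\gamma\zeta)$, requires $\Theta(M^2/\zeta)$ bits per step in the worst case. Table I evaluates this quantity. The first and last rows follow from Lemma 1. The second follows from Lemma 1 and the expected maximum of $L$ independent Gaussians. For the third, split the field into the parts due to the main line and to the drops, and apply Lemma 1 to each.

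TABLE I
AVERAGE RATE NEEDED FOR THE BEST ORDER OF MARGIN

| Network | $M^2$ | Bits per step |
|---|---|---|
| Line with any number of buses | $\Theta(\zeta)$ | $\Theta(1)$ |
| $L$ equal feeders from one substation | $\Theta(\zeta\ln 2L)$ | $\Theta(\ln 2L)$ |
| Line with $L$ service drops, each of impedance at most $\zeta/\ln 2L$ | $\Theta(\zeta)$ | $\Theta(1)$ |
| Any tree with $L$ leaves | $O(\zeta\ln 2L)$ | $O(\ln 2L)$ |

By comparison, an algorithm that collects one measurement per bus, or sends one message per line, uses at least $n$ bits in every step.

## VIII. Conclusions

We have determined, up to universal constants, the worst-case average data rate of safe and near-optimal online OPF on each known single-phase radial network, under A1 and for small margins. It is the speed of the loads, divided by the voltage margin, times the squared expected maximum of the Gaussian free field of the network. The same squared maximum, multiplied by the total conductance, gives the order of the cover time of a random walk on the network [5].

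Three questions remain open. We do not know whether the same rate can be attained when every individual message has bounded length. Theorem 3 and Lemma 5 make no use of the tree, but the proof of Theorem 2 does, so the AC problem on meshed networks is unresolved. Finally, we have assumed exact knowledge of the impedances, and the cost of learning them in closed loop remains to be found.

## Appendix A
## Proof of Lemma 1: Size of $M$

*Proof:* Choose $k$ with $G_{kk}=\zeta$. Then $M\ge\mathbb E\max\{0,g_k\}=\sqrt{\zeta/(2\pi)}$.

Along the path to a leaf, $g$ is a Brownian motion sampled at times in $[0,\zeta]$. By the reflection principle, its maximum $g^*$ on that path satisfies $\mathbb Ee^{\theta g^*}\le2e^{\theta^2\zeta/2}$ for $\theta>0$. Summing over the leaves and using Jensen's inequality gives $e^{\theta M}\le2Le^{\theta^2\zeta/2}$. Optimizing over $\theta$ gives $M^2\le2\zeta\ln(2L)$.

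Adding an independent centered vector cannot decrease an expected maximum, again by Jensen's inequality. Hence $m$ is monotone in the semidefinite order. It is also subadditive, because the maximum of a sum is at most the sum of the maxima. Comparing line by line gives $R\preceq G$, $X\preceq G$ and $G\preceq R+X$. The remaining inequalities follow. ■

## Appendix B
## Proof of Theorem 2: AC Stability

*Proof:* The idea is to sum by parts along the tree until $\Delta$ appears only through $Z\Delta$ and $Z\overline\Delta$.

Let $s:=x+d$, $s':=x+d'$, $V:=V(s)$ and $V':=V(s')$. Put $I_j:=\sum_{k\in\mathbb T_j}\overline{s_k/V_k}$. Then $V_j-V_{j^-}=z_jI_j$ and $|I_j|\le\sigma(\mathbb T_j)/v$. Assumption A1 can be written as

$$\sum_{j\in\mathbb P_k}|z_j|\,\sigma(\mathbb T_j)\le\beta,\qquad k\in N.\tag{9}$$

*Step 1.* We claim that, for every $i\in N^+$,

$$\Big|\sum_{k\in\mathbb T_i}\Delta_k\Big(\frac1{V_k}-\frac1{V_i}\Big)\Big|\le b\,\sigma(\mathbb T_i)\,\|\Delta\|_Z,\qquad b:=\frac2{v^3}+\frac{4\beta}{v^5}.\tag{10}$$

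Let $U:=Z\Delta$ and $U_0:=0$, so that $U_j-U_{j^-}=z_j\sum_{k\in\mathbb T_j}\Delta_k$. Let $w_j:=I_j/(V_jV_{j^-})$, so that $1/V_j-1/V_{j^-}=-z_jw_j$. Telescoping along the path from $i$ to $k$ shows that the sum in (10) equals

$$-\sum_{j\in\mathbb T_i\setminus\{i\}}(U_j-U_{j^-})\,w_j=-\sum_{j\in\mathbb T_i\setminus\{i\}}(U_j-U_i)\Big(w_j-\sum_{k:\,k^-=j}w_k\Big).\tag{11}$$

Current balance at bus $j$ gives

$$w_j-\sum_{k:\,k^-=j}w_k=\frac1{V_j^2}\Big(\overline{s_j/V_j}+\frac{z_jI_j^2}{V_{j^-}}+\sum_{k:\,k^-=j}\frac{z_kI_k^2}{V_k}\Big).$$

Each line occurs at most twice when we sum over $j$. By (9),

$$\sum_{j\in\mathbb T_i\setminus\{i\}}|z_j|\,\sigma(\mathbb T_j)^2\le\sum_{k\in\mathbb T_i}\sigma_k\sum_{j\in\mathbb P_k}|z_j|\,\sigma(\mathbb T_j)\le\beta\,\sigma(\mathbb T_i).$$

So the moduli of the last factors in (11) add up to at most $(v^{-3}+2\beta v^{-5})\,\sigma(\mathbb T_i)$. Since $|U_j-U_i|\le2\|\Delta\|_Z$, the claim follows.

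*Step 2.* Let $U':=Z\overline\Delta$ and $U'_0:=0$. We have

$$\big[Z\,\overline{(\Delta/V)}\big]_k=\sum_{j\in\mathbb P_k}z_j\sum_{l\in\mathbb T_j}\overline{\Delta_l/V_l}.$$

By (9) and (10), this is within $b\beta\|\Delta\|_Z$ of

$$\sum_{j\in\mathbb P_k}\frac{U'_j-U'_{j^-}}{\overline V_j}=\frac{U'_k}{\overline V_k}-\sum_{j\in\mathbb P_k}U'_{j^-}\Big(\frac1{\overline V_j}-\frac1{\overline V_{j^-}}\Big).$$

Here $|1/V_k-1|\le\beta/v^2$ and $\sum_{j\in\mathbb P_k}|1/V_j-1/V_{j^-}|\le\beta/v^3$. Hence

$$\big\|Z\,\overline{(\Delta/V)}-U'\big\|_\infty\le\alpha\beta\|\Delta\|_Z,\qquad\alpha:=b+v^{-2}+v^{-3}.$$

*Step 3.* Subtracting the two power flow equations gives

$$V-V'=Z\,\overline{(\Delta/V)}+Z\,\overline{s'(1/V-1/V')}.$$

The last term has norm at most $r\|V-V'\|_\infty$, where $r:=\beta/v^2$. Using $\|V-V'\|_\infty\le\|V-V'-U'\|_\infty+\|\Delta\|_Z$, we obtain

$$\|V-V'-U'\|_\infty\le\frac{\alpha\beta+r}{1-r}\,\|\Delta\|_Z.$$

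For $\beta=3/16$ we have $b<8$, $\alpha<12.1$ and $r=1/3$, so the factor is below 4. For $\beta=1/30$ we have $\alpha<4.57$ and $r<0.036$, so it is below $1/5$. This proves both forms of (4a).

Finally, by (2), the left-hand side of (4b) is at most

$$\Big|\sum_k\Delta_k\Big(\frac1{V_k}-1\Big)\Big|+\Big|\sum_ks'_k\Big(\frac1{V_k}-\frac1{V'_k}\Big)\Big|.$$

By (10) with $i=0$, the first term is at most $8\sigma\|\Delta\|_Z$. By (4a), the second is at most $(16/9)\cdot5\sigma\|\Delta\|_Z$. This proves (4b). ■

## Appendix C
## Proof of Theorem 3: Profile Coding

*Proof:* Define the energy $E:=(a-\hat a)^TK(a-\hat a)\ge0$, which starts at zero. By the Cauchy–Schwarz inequality, $|u_i-u_j|\le\sqrt E\,\rho(i,j)$. So any triple found in step 2 has $\rho(i,j)>0$, and step 4 is well defined. It lowers $E$ by

$$2\lambda2^{k/2}\,\frac{|u_i-u_j|}{\rho(i,j)}-\lambda^22^k>\lambda^22^k.$$

Hence each call terminates. Step 3 sends $k+2+3\cdot2^{k-1}\le3\cdot2^k$ bits. So each bit other than the final 0 of a call removes at least $\lambda^2/3$ of energy. The possible messages of a call form a prefix-free set.

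Consider the end of a call. Fix $j\in N^+$ and let $j_k$ be a point of $Q_k$ nearest to $j$, with $j_{k_*}=j$. The point $j_0$ does not depend on $j$. Since step 2 finds nothing, (6) gives

$$|u_j-u_{j_0}|\le\lambda\sum_{k=1}^{k_*}2^{k/2}\big(\rho(j,Q_k)+\rho(j,Q_{k-1})\big)\le(1+\sqrt2)\,C_0M\lambda.$$

Apply this to $j$ and to the root, where $u_0=0$. We get $\|u\|_\infty\le5C_0M\lambda=\delta$.

Between calls $a$ changes by some vector $w$ with $\|w\|_1\le\delta/\zeta$. All entries of $K$ are at most $\zeta$ in modulus, so $E$ increases by

$$2u^Tw+w^TKw\le(2\delta+\zeta\|w\|_1)\,\|w\|_1\le3\delta\|w\|_1.$$

The total decrease of $E$ cannot exceed its total increase. Hence, apart from the $T$ final zeros, at most $(9\delta/\lambda^2)\sum_t\|a(t)-a(t-1)\|_1$ bits are sent. Substituting the value of $\lambda$ completes the proof. ■

## Appendix D
## Proof of Theorem 4: Achievability

*Proof:* We have $\tau\ge1$ and $\delta/(2\zeta)\le\tau\gamma\le\delta/\zeta$. So Theorem 3 applies to the loads sampled every $\tau$ steps. Adding over the five profiles gives

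$$B(T)\le\frac{10\zeta\gamma T}{\delta}+1125\,C_0^2\,\frac{M^2\gamma T}{\delta}.$$

Since $\zeta\le2\pi M^2$, this is the stated bound.

Fix $t\ge1$, let $\tilde d$ be the estimate from which $x(t)$ was computed, and put $\Delta:=d(t)-\tilde d$. When $\tilde d$ was chosen, its profiles were within $2\delta$ of the true ones. The true profiles have since moved by at most $\zeta\tau\gamma\le\delta$. So all five profiles of $\Delta$ are bounded by $3\delta$. Therefore

$$\|\Delta\|_Z\le6\sqrt2\,\delta\le\frac{\epsilon}{10},\qquad\Big|\operatorname{Re}\sum_j\Delta_j\Big|\le\frac{\epsilon}{30\zeta}.$$

By Theorem 2, for every $x\in\mathcal X$,

$$\|V(x+d(t))-V(x+\tilde d)\|_\infty\le\epsilon/2,\tag{12a}$$

$$|C(x,d(t))-C(x,\tilde d)|\le\kappa\Big(1.7\,\sigma+\frac1{30\zeta}\Big)\epsilon.\tag{12b}$$

Suppose OPF$(d(t),\epsilon)$ is feasible, and let $x^*$ solve it. By (12a), $x^*$ is feasible for OPF$(\tilde d,\epsilon/2)$. Hence $x(t)$ solves the latter problem and $C(x(t),\tilde d)\le C(x^*,\tilde d)$. Applying (12a) to $x(t)$ gives (3a). Applying (12b) to both $x(t)$ and $x^*$ gives (3b). ■

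## Appendix E
## Proof of Lemma 5: Growth

*Proof:* By (7), $S$ lies in a translate of the cube $[0,h/\min_j\mu_j]^n$. The value of $W$ on that cube is finite. It does not depend on $h$, because $\lambda$ is proportional to $h$. This gives $W_*$.

Let $Y$ have density $\max_{u\in S}\varphi(y-u)/W(S)$, and let $u(y)\in S$ attain the maximum. We have

$$\varphi(y-u-\gamma'Ke_j)=\varphi(y-u)\exp\!\Big(\frac{\gamma'(y-u)_j}{\lambda^2}-\frac{\gamma'^2\,e_j^TKe_j}{2\lambda^2}\Big).$$

Take $u=u(y)$, maximize over $j\in N^+$ and integrate. Jensen's inequality and $u(y)\le c$ then give

$$\ln\frac{W(S+D)}{W(S)}\ge\frac{\gamma'}{\lambda^2}\Big(\mathbb EF(Y)-\frac{\gamma'\zeta}2\Big),\qquad F(y):=\max_{j\in N^+}(y-c)_j.\tag{13}$$

We claim that there is a point $u^\circ$ in the convex hull of $S$ such that, with $g\sim\mathcal N(0,K)$,

$$\mathbb EF(Y)\ge\mathbb EF(u^\circ+\lambda g).\tag{14}$$

Assume this for the moment. Bound the maximum on the right from below by its term at the index where $g$ is largest. Since $u^\circ$ also satisfies (7), we get

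$$\mathbb EF(Y)\ge\lambda m-\mu^T(c-u^\circ)\ge2h-h=h.$$

As $\gamma'\zeta\le h$, the right-hand side of (13) is at least $\gamma'h/(2\lambda^2)=m^2\gamma'/(8h)$, as required.

It remains to prove (14). It is the log-convex counterpart of an inequality of Hargé [9], and we derive it from the martingale representation used in [7].

After a linear change of coordinates we may assume that $\varphi$ is the standard normal density. The function $F$ remains convex and Lipschitz. The density of $Y$ is then $\psi\varphi$, where

$$\psi(y):=\frac1{W(S)}\max_{u\in S}\exp\big(u^Ty-\|u\|_2^2/2\big)$$

is log-convex. Let $(B_t)_{t\le1}$ be a standard Brownian motion. For $t<1$ put $H(t,y):=\ln\mathbb E\,\psi(y+B_{1-t})$. This function is smooth. It is convex in $y$, because mixtures of log-convex functions are log-convex.

Let $\mathbb Q$ be the probability measure with density $\psi(B_1)$. Under $\mathbb Q$, the vector $B_1$ has the law of $Y$. Since $\nabla\psi(y)=u(y)\psi(y)$ almost everywhere,

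$$b_t:=\nabla H(t,B_t)=\mathbb E_{\mathbb Q}[u(B_1)\mid\mathcal F_t].$$

So $b_t$ is a bounded $\mathbb Q$-martingale, and $u^\circ:=b_0$ lies in the convex hull of $S$. By Girsanov's theorem, $\tilde B_t:=B_t-\int_0^tb_r\,dr$ is a $\mathbb Q$-Brownian motion. By Itô's formula, $db_t=\nabla^2H(t,B_t)\,d\tilde B_t$. Hence the square-integrable martingale

$$Y_t:=\mathbb E_{\mathbb Q}[B_1\mid\mathcal F_t]=B_t+(1-t)\,b_t$$

satisfies $Y_0=u^\circ$ and

$$dY_t=\Gamma_t\,d\tilde B_t,\qquad\Gamma_t:=I+(1-t)\nabla^2H(t,B_t)\succeq I.$$

Let $F_t(y):=\mathbb EF(y+B_{1-t})$, with the expectation taken under the original measure. This function is convex, has bounded gradient, and solves the backward heat equation. By Itô's formula, $F_t(Y_t)$ is a $\mathbb Q$-martingale plus a term with drift

$$\tfrac12\operatorname{tr}\big(\nabla^2F_t(Y_t)\,(\Gamma_t^2-I)\big)\ge0.$$

Therefore $\mathbb E_{\mathbb Q}F_t(Y_t)\ge F_0(u^\circ)$ for $t<1$. As $t\uparrow1$, we have $F_t\to F$ uniformly and $Y_t\to B_1$ in $L^2(\mathbb Q)$. This proves (14). ■

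## Appendix F
## Proof of Theorem 6: Converse

*Proof:* We construct an instance in which every accurate control confines the load profile, and then count message sequences. In this appendix the constants in $O(\cdot)$ may depend on the network.

*The instance.* By Lemma 1 we can choose $K\in\{R,X\}$ with $m:=m(K)\ge M/2$. Let $\mu$ and $W_*$ be as in Section V-A. Choose a bus $k$ with $G_{kk}=\zeta$, and put $\nu:=(\mu+e_k)/2$. For a small $b>0$ let

$$\mathcal X:=[-b,b]^n\subset\mathbb R^n,\qquad\mathcal D:=[0,b]^n+\mathbf i\,[0,b]^n.$$

Take $d(0)=0$, $f(x)=-\nu^TRx$, $f_0=0$ with $\kappa=0$, and voltage limits $0.9$ and $1$. Assumption A1 holds if $b$ is small. Put

$$h:=6\epsilon,\qquad\Lambda:=\frac{96\ln W_*}{m^2}+\frac{13}{\zeta},\qquad\ell(d):=R\operatorname{Re}d+X\operatorname{Im}d.$$

*Confinement.* We claim that $b$ and then $\epsilon_0$ can be chosen so that the following holds whenever $\epsilon\le\epsilon_0$ and $d\in\mathcal D$ has $\|d\|_1\le\Lambda\epsilon$. The problem OPF$(d,\epsilon)$ is feasible, and for every $x\in\mathcal X$ that satisfies (3) at the load $d$, the vector $c:=\epsilon\mathbf 1-Rx$ obeys

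$$\ell(d)\le c,\qquad\mu^T(c-\ell(d))\le h,\qquad(c-\ell(d))_k\le h.\tag{15}$$

To see this, put $y:=Rx+\ell(d)$. By (2), $V=\mathbf 1+Z\overline s+O(\|s\|_\infty^2)$. Hence each $|V_j|$ is within $q$ of $1+y_j$, where $q=O(\|x\|_\infty^2+\epsilon^2)$.

The control $x^\circ:=-R^{-1}(\ell(d)+2\epsilon\mathbf 1)$ is $O(\epsilon)$ and gives $|V_j|=1-2\epsilon+O(\epsilon^2)$. It is therefore feasible for OPF$(d,\epsilon)$ when $\epsilon$ is small.

Now let $x$ satisfy (3). From (3a) we get $y\le q\mathbf 1$. From (3b) we get $f(x)\le f(x^\circ)$, that is, $-\nu^Ty\le2\epsilon$. Since $\nu>0$, these two inequalities give $\|y\|_\infty=O(q+\epsilon)$. Hence

$$\|x\|_\infty\le C'(\|x\|_\infty^2+\epsilon)$$

for a constant $C'$ that depends only on the network. Choose $b\le1/(2C')$. Then $\|x\|_\infty\le2C'\epsilon$, and so $q\le\epsilon$ for small $\epsilon$. Thus $c-\ell(d)=\epsilon\mathbf 1-y\ge0$ and $\nu^T(c-\ell(d))\le3\epsilon$, which implies (15).

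We also take $\epsilon_0\le b/\Lambda$, so that all loads used below lie in $\mathcal D$.

*Assertion 1.* Suppose $\gamma\zeta>12\epsilon$. One of $R_{kk}$ and $X_{kk}$ is at least $\zeta/2$. Accordingly, let $d$ be a real or a reactive injection of size $\min\{\gamma,13\epsilon/\zeta\}$ at bus $k$, so that $\ell(d)_k>h$. The control $x(1)$ is the same whether $d(1)=0$ or $d(1)=d$. By (15), the first case requires $c_k\le h$ and the second requires $c_k>h$. So no scheme is $\epsilon$-accurate.

*Assertion 2.* We may assume $\gamma\zeta\le12\epsilon$. Put

$$\gamma':=\frac\gamma2\le\frac h\zeta,\qquad\eta:=\frac{m^2\gamma'}{8h},\qquad\tau:=\Big\lceil\frac{2\ln W_*}{\eta}\Big\rceil.$$

Then $\tau\gamma'\le\Lambda\epsilon$.

Fix an $\epsilon$-accurate scheme and any history that ends with zero load. Consider all continuations in which, at each of the next $\tau$ steps, at most one bus raises its load by $\gamma'$. The increase is real if $K=R$ and reactive if $K=X$. Each step thus adds to $\ell(d)$ an arbitrary element of the set $D$ in Lemma 5.

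For $0\le t\le\tau$, let $\Omega_t$ be the set of message sequences produced in the first $t$ of these steps. For $w\in\Omega_t$, let $S_w$ be the set of values of $\ell(d)$ after step $t$ over the continuations that produce $w$. For $t\ge1$ all these continuations receive the same control at step $t$, so $S_w$ is confined by (15). For $t=0$ the set is $\{0\}$, which is also confined.

For $t<\tau$, the set $S_w+D$ is covered by the sets $S_{w'}$ with $w'\in\Omega_{t+1}$ extending $w$. By subadditivity and Lemma 5,

$$\sum_{w'\in\Omega_{t+1}}W(S_{w'})\ge\sum_{w\in\Omega_t}W(S_w+D)\ge e^{\eta}\sum_{w\in\Omega_t}W(S_w).$$

The sum equals 1 at $t=0$, and each of its terms is at most $W_*$. Hence

$$|\Omega_\tau|\ge e^{\eta\tau}/W_*\ge e^{\eta\tau/2}.$$

For each $w\in\Omega_\tau$ pick one continuation that produces it, return the load to zero in $\tau$ further steps, and repeat the argument. After $T$ steps, where $T$ is a multiple of $2\tau$, there are at least $e^{\eta T/4}$ distinct message sequences. Their concatenations form a prefix-free set, so $B(T)\ge\eta T/(4\ln2)$.

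Finally, $\eta\ge M^2\gamma/(384\,\epsilon)$ and $4\cdot384\ln2<1100$. This completes the proof. ■

## Appendix G
## Proof of Theorem 7: Local Reports

*Proof:* We show by induction that $\|d(t)-\hat d\|_Z\le A$ at the end of step $t$. This holds for $t=0$.

If it holds for $t-1$, then $\tilde d$ exists at step $t$. Since $\gamma\zeta\le A/10$, we have

$$\|d(t)-\tilde d\|_Z\le2.1A.\tag{16}$$

Put $y:=e^{\mathbf i\phi}\,\overline{(d(t)-\hat d)}$, $u:=Gy$ and $E:=y^HGy$. Theorem 2 and (16) give $\|\xi-u\|_\infty\le0.42A$. The difference $\xi-u$ does not change while $\hat d$ is updated.

When bus $k$ reports,

$$\operatorname{Re}(\overline\omega u_k)\ge0.58A\cos(\pi/8)-0.42A\ge A/10.$$

The update subtracts $\omega A/(10G_{kk})$ from $y_k$. So it lowers $E$ by

$$\frac{A\operatorname{Re}(\overline\omega u_k)}{5G_{kk}}-\frac{A^2}{100G_{kk}}\ge\frac{A^2}{100\zeta}.$$

The reports therefore stop, and at that point $\|u\|_\infty\le0.58A+0.42A=A$. This completes the induction.

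As in Appendix C, a load change $w$ raises $E$ by at most $(2A+\gamma\zeta)\|w\|_1\le2.1A\|w\|_1$. Since $E$ starts at zero, the number of reports is at most $210\zeta/A=3780\zeta/\epsilon$ times the total load variation.

It remains to check accuracy. By Theorem 2 and (16), replacing $d(t)$ with $\tilde d$ changes each voltage by at most $1.2\cdot2.1A\le\epsilon/2$, for every control. Since $f_0$ is linear, it changes the cost by a term that does not depend on $x$, plus at most $17\kappa\sigma\cdot2.1A\le2\kappa\sigma\epsilon$. The last paragraph of Appendix D now gives (3), because the term that does not depend on $x$ cancels. ■
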